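# Robustifying Next-Token Predictors for All Decision Makers at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohri, Sanford, Schneider, Vodrahalli and Wu (2026) showed that any next-token model can be changed by a small total variation (TV) distance so that a given decision maker, responding quantally at temperature $T^{-1/2}$, has low adversarial regret over $T$ rounds. Except for binary alphabets, their procedure must know the decision problem. We remove this requirement and determine what it costs to do so.

For every alphabet size $K$ we construct a single model that serves all decision makers. It improves the earlier regret bound to the optimal one for a designated decision maker, and it retains a $1-\delta$ fraction of the original probability of every sequence. Over all decision problems with at most $T$ actions, and for inverse-polynomial $\delta$, the optimal regret is $\Theta(T^{(K-6)/8})$ for $K=3,4,5$. For $K\ge6$ it is $\Theta(1)$, even if TV distance $1/2$ is allowed. A polynomial-time procedure attains these rates up to logarithmic factors.

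## 1 Introduction

A next-token predictor is usually trained once and then consulted by many users, each with their own actions and payoffs. Every user would like it to be accurate when the data resemble the training distribution, and safe to follow when they do not.

Mohri et al. (2026) call the task of meeting both demands *robustification*. Their main theorem (Theorem 3.1, in the form given by its proof) takes a model $\mathcal M_0$ and a utility function with action set $A$. It returns a model at TV distance at most $|A|T^{-\alpha}$ from $\mathcal M_0$ whose quantal best responses have average regret
$$O\Big(\big(\log(|A|T)+\sqrt{(1+\alpha)\log T}\big)\big/\sqrt T\Big)$$
on every sequence. The returned model depends on the utility function. They remove this dependence for two tokens, and note that the decomposition of scoring rules they use does not extend to general alphabets.

Can one robustified model serve every user when there are more than two tokens, and at what regret?

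### 1.1 Our Results

- We strengthen the robustification theorem in three ways **(Theorem 3.1)**. The new model has a regret guarantee for every utility function, on every alphabet. For a designated utility function its regret is $O((\log|A|+\sqrt{\log(1/\delta)})/\sqrt T)$, with no $\log T$ term. Finally, its distribution satisfies $D\ge(1-\delta)D_0$ pointwise, which is stronger than TV distance $\delta$. The main ingredient is a covering bound for quantal responses that does not depend on the number of actions **(Theorem 3.2)**.

- We prove matching lower bounds **(Theorem 4.1, Corollary 4.2)**. For all decision problems with at most $T$ actions, and TV budget $\delta\in[T^{-\alpha},1/2]$ with $\alpha$ fixed, the optimal regret is as follows.

| Tokens $K$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Optimal regret | $\tilde\Theta(T^{-1/2})$ | $\Theta(T^{-3/8})$ | $\Theta(T^{-1/4})$ | $\Theta(T^{-1/8})$ | $\Theta(1)$ |

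- The construction in Theorem 3.1 is not efficient. For fixed $K$, we give a polynomial-time procedure with TV distance $\delta$ that attains the rates in the table up to logarithmic factors **(Theorem 5.1)**.

The impossibility for $K\ge6$ needs about $T$ actions. For every fixed $K$, our model gives vanishing regret to all decision makers with $o(T/\log T)$ actions.

### 1.2 Related Work

**Forecasting for Unknown Decision Makers.** Kleinberg et al. (2023), Luo et al. (2024), Roth and Shi (2024) and Rivkin et al. (2026a) design forecasts that give low regret to all downstream agents. Their forecasters need not stay close to a given model, and this constraint is what drives our lower bounds. Our bound for small action sets follows Roth and Shi in discretizing the utilities of quantal responders. Our efficient procedure follows Rivkin et al. (2026a) in controlling bias on simplices.

**Defensive Forecasting.** The fixed-point method that keeps a supermartingale bounded on every sequence is due to Levin and to Takemura; see Vovk (2007) and Chernov et al. (2010). Chernov and Vovk (2009) use it to control several losses at once. Lemma 2.2 is an instance of this method, and Lemma 2.3 is the chaining argument of Dudley (1967).

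**Covering Decision Rules.** The closest technical work is by Rivkin, Okoroafor and Kim (2026b), on the sample complexity of multiclass omniprediction. For best responses smoothed by a random perturbation of width $\eta$, they bound the $\varepsilon$-entropy by $O_K(\eta^{-(K-2)/2}\varepsilon^{-K/2})$. They also prove lower bounds that separate $K=2$ from $K\ge3$. Thus the factor $\eta^{-(K-2)/2}$, and a reduction to convex functions of $K-2$ variables, already appear in their work. For quantal responses we obtain the dependence $\tilde O(1/\varepsilon)$ on the accuracy. The chaining sum then converges for every $K$, whereas with $\varepsilon^{-K/2}$ it converges only for $K\le3$. Our box coverings are functional analogues of coverings by Macbeath regions, in particular of the volume-sensitive bounds of Arya et al. (2022). We prove the versions we need.

## 2 Model and Preliminaries

**Notation.** The alphabet is $\Theta=\{0,\dots,d\}$, with $K=d+1\ge2$, and the horizon is $T\ge3$. We write $\boldsymbol\theta^t=(\theta_1,\dots,\theta_t)$. Logarithms are natural. The constants $C,c>0$ are absolute, and a subscript shows dependence on a parameter. The *$\varepsilon$-entropy* of a function class is the logarithm of the size of its smallest $\varepsilon$-net in the supremum norm. Nets lie inside the class; allowing other centers changes $\varepsilon$ by a factor of at most two. Proofs are in the appendices.

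### 2.1 Next-Token Prediction

A *model* $\mathcal M$ maps each prefix $\boldsymbol\theta^{t-1}$ to a prediction $\mathcal M(\boldsymbol\theta^{t-1})\in\Delta(\Theta)$. Multiplying these conditional probabilities gives a distribution on $\Theta^T$. Throughout, $\mathcal M_0$ is the given model and $\mathcal M$ the new one, with distributions $D_0$ and $D$. Like Mohri et al., we assume that $D_0$ has full support.

### 2.2 Adversarial Online Decision Making

A decision problem is a utility function $U:A\times\Theta\to[-1,1]$ with $A$ finite, extended linearly to distributions in both arguments. At temperature $\eta\in(0,1]$, the *quantal best response* $\pi_U(p)$ to a prediction $p$ plays $a$ with probability proportional to $e^{U(a,p)/\eta}$. The setting of Mohri et al. is $\eta=T^{-1/2}$. With $p_t=\mathcal M(\boldsymbol\theta^{t-1})$, the worst-case regret is
$$\operatorname{Reg}(\mathcal M,U)=\max_{\boldsymbol\theta\in\Theta^T}\ \max_{a\in A}\ \frac1T\sum_{t=1}^T\big[U(a,\theta_t)-U(\pi_U(p_t),\theta_t)\big].$$

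### 2.3 From Tests to Low-Regret Models

Define the centered one-round regret
$$h_{U,a}(p,\theta)=U(a,\theta)-U(\pi_U(p),\theta)-U(a,p)+U(\pi_U(p),p).$$
The mixed action $\pi_U(p)$ maximizes expected utility plus $\eta$ times entropy. Therefore
$$U(a,\theta)-U(\pi_U(p),\theta)\le\eta\log|A|+h_{U,a}(p,\theta).\tag{1}$$
We control sums of the last term with tests.

**Definition 2.1 (Test).** A *test* is a nonnegative function $S$ of transcripts $\sigma=(p_1,\theta_1,\dots,p_t,\theta_t)$, $0\le t\le T$, that is continuous in the predictions and satisfies $S(\emptyset)\le1$ and $\sum_\theta p(\theta)S(\sigma,p,\theta)\le S(\sigma)$ for all $p$.

**Lemma 2.2.** *For every $\mathcal M_0$, test $S$ and $\delta\in(0,1)$, there is a model $\mathcal M$ such that $D\ge(1-\delta)D_0$ pointwise and $S\le1/\delta$ on all transcripts of $\mathcal M$.*

**Lemma 2.3.** *Let $\mathcal H$ be a class of continuous functions $h:\Delta(\Theta)\times\Theta\to[-4,4]$ with $\sum_\theta p(\theta)h(p,\theta)=0$ for all $p$. Suppose its $\varepsilon$-entropy $H(\varepsilon)$ is finite for all $\varepsilon>0$. For each $\gamma\in(0,1/2]$ there is a test $S\le e^{T/2}$ such that every length-$T$ transcript with $S\le1/\gamma$ satisfies*
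$$\sup_{h\in\mathcal H}\sum_{t=1}^Th(p_t,\theta_t)\le C\sqrt T\Big(\sqrt{\log(1/\gamma)}+\sum_{j\ge0}2^{-j}\sqrt{H(2^{-j})}\Big).$$

## 3 Robustification for All Decision Problems

Fix a designated problem $U_0$ with action set $A_0$. We consider three kinds of classes of functions $h_{U,a}$:

- those with $U=U_0$, given weight $1/4$;
- those with $|A|=n$, given weight $2^{-n-1}$, for each $n\ge1$;
- all of them, given weight $1/4$.

For each class take the test of Lemma 2.3, with $\gamma$ equal to $\delta$ times the weight. Let $S$ be the weighted sum of these tests. The series converges uniformly, so $S$ is a test.

> **Algorithm 1: Robustification for all decision problems**
>
> Start with $\omega=1-\delta$ and the empty transcript $\sigma$. For $t=1,\dots,T$:
> 1. Let $q=\mathcal M_0(\boldsymbol\theta^{t-1})$.
> 2. Predict a distribution $p$ satisfying $p(\theta)\propto\omega q(\theta)+\delta p(\theta)S(\sigma,p,\theta)$, selected by any fixed rule.
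> 3. Observe $\theta_t$, multiply $\omega$ by $q(\theta_t)/p(\theta_t)$, and append $(p,\theta_t)$ to $\sigma$.

Let $\rho_K=\eta^{-(K-2)/2}$ for $K\ge3$, and let $\rho_2=\log(2/\eta)$.

**Theorem 3.1.** *For every $\mathcal M_0$, $U_0$, $\eta\in(0,1]$ and $\delta\in(0,1/2]$, Algorithm 1 defines a model $\mathcal M$ with the following properties.*

- *$D\ge(1-\delta)D_0$ pointwise. In particular, $d_{\rm TV}(D,D_0)\le\delta$.*
- *$\operatorname{Reg}(\mathcal M,U_0)\le\eta\log|A_0|+C\sqrt{\log(|A_0|/\delta)/T}$.*
- *For every decision problem $U$,*
$$\operatorname{Reg}(\mathcal M,U)\le\eta\log|A|+C\sqrt{\frac{\log(1/\delta)+\min\{K|A|\log(2/\eta),\ C_K\rho_K\}}{T}}.$$

The first property says that $D=(1-\delta)D_0+\delta D_1$ for some distribution $D_1$. So robustification can be carried out purely by adding data, a possibility raised in the introduction of Mohri et al. It also says that the total log loss grows by at most $2\delta$ on every sequence.

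The last property rests on a covering bound. Let $\Psi_d$ be the class of functions
$$\psi(z)=\log\int e^{\langle u,z\rangle}\,d\mu(u),\qquad \mu\text{ a probability measure on }[-1,1]^d.$$
Write $d\mu_z=e^{\langle u,z\rangle-\psi(z)}d\mu$, so that $\nabla\psi(z)$ is the mean of $\mu_z$. Given $U$, set $u_{a,i}=(U(a,i)-U(a,0))/2$, and let $\mu$ be proportional to $\sum_ae^{U(a,0)/\eta}\delta_{u_a}$. Set $z(p)=\frac2\eta(p(1),\dots,p(d))$. Then $\mu_{z(p)}$ is the law of $u_a$ when $a\sim\pi_U(p)$, and so
$$h_{U,a}(p,\theta)=2\sum_{i=1}^d\big(u_{a,i}-\partial_i\psi(z(p))\big)\big(\mathbb I[\theta=i]-p(i)\big).\tag{2}$$

**Theorem 3.2.** *For $d\ge2$, $R\ge2$ and $\varepsilon\in(0,1]$, the $\varepsilon$-entropy of $\{\partial_1\psi:\psi\in\Psi_d\}$ on $[-R,R]^d$ is at most*
$$C_d\,R^{(d-1)/2}\,\varepsilon^{-1}\log^{d+1}(2/\varepsilon).$$
*For $d=1$ the same bound holds with $\log R$ in place of $R^{(d-1)/2}$.*

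The proof has two stages. A coarse description of a partial Legendre transform of $\psi$ determines $\partial_1\psi$ to accuracy $O(\varepsilon)$ outside $O(R^{(d-1)/2}/\varepsilon)$ boxes. On each of these boxes, $\partial_1\psi$ is a ratio of two rapidly converging power series.

## 4 Limits of Robustification

The next theorem gives a lower bound for each term in Theorem 3.1. It assumes only closeness in TV distance.

**Theorem 4.1.** *Let $N\ge2$, $T^{-1/2}\le\eta\le1$ and $\delta\in(0,1/2]$.*

1. *There is a $U$ with $N$ actions such that every model has $\operatorname{Reg}(\mathcal M,U)\ge\frac13\min\{1,\eta\log N\}$.*
2. *There are a model $\mathcal M_0$ and a $U$ with two actions such that $d_{\rm TV}(D,D_0)\le\delta$ implies $\operatorname{Reg}(\mathcal M,U)\ge c\min\{1,\sqrt{\log(1/\delta)/T}\}$.*
3. *For $K\ge3$ there is a model $\mathcal M_0$ such that, whenever $d_{\rm TV}(D,D_0)\le1/2$, some $U$ with at most $N$ actions has*
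$$\operatorname{Reg}(\mathcal M,U)\ge c_K\sqrt{\min\{N,\ T,\ \eta^{-(K-2)/2}\}\,/\,T}.$$

In the third part, $\mathcal M_0$ predicts $n$ separated points of a paraboloid, each for about $T/n$ rounds. Each point has its own bet, which is favorable only there. A nearby model can move most predictions by only $O(T^{-1/2})$, too little to change which bet is taken. The decision maker who is offered exactly the bets that turn out badly then loses about $\sqrt{nT}$.

To combine the two theorems, set $\eta=T^{-1/2}$ and define
$$r_K(T,N,\delta)=\sup_{\mathcal M_0}\ \inf_{\mathcal M:\ d_{\rm TV}(D,D_0)\le\delta}\ \sup_{U:\ |A|\le N}\operatorname{Reg}(\mathcal M,U).$$

**Corollary 4.2.** *Let $N\ge2$ and $\delta\in(0,1/2]$. If $K\ge3$ and $N\ge\min\{T,T^{(K-2)/4}\}$, then*
$$r_K(T,N,\delta)=\Theta_K\Big(\min\Big\{1,\ \frac{\log N+\sqrt{\log(1/\delta)}+\sqrt{\min\{N,T^{(K-2)/4}\}}}{\sqrt T}\Big\}\Big).$$
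*For all other $K$ and $N$, the formula holds up to a factor $O_K(\sqrt{\log T})$.*

Taking $N=T$ gives the table in Section 1.1. We do not close the $\sqrt{\log T}$ gap in the remaining cases. Parts 1 and 2 of Theorem 4.1 also show that our bound for the designated problem is optimal up to an absolute constant.

**Warmer Responses.** The threshold of six tokens belongs to the temperature $T^{-1/2}$. At temperature $\eta=T^{-2/(K+2)}$, Theorem 3.1 gives regret $O_K(T^{-2/(K+2)}\log T)$ for every $K$, provided $|A|$ and $1/\delta$ are polynomial in $T$.

## 5 Robustification in Polynomial Time

In this section $K$ is fixed and $\eta=T^{-1/2}$. We keep the plan of Mohri et al., which is to follow $\mathcal M_0$ until an alarm sounds and then use a Polya urn. We add an alarm that checks the prediction errors against low-degree polynomials on simplices.

Let $R=2\sqrt T$ and $\Gamma=T^{-1}\mathbb Z^d\cap[0,R]^d$. Let $\mathcal X$ be the family of nonempty subsets of $\Gamma$ cut out by at most $2d+2$ open or closed halfspaces. In fixed dimension this family has polynomial size and can be listed in polynomial time. Set $k=\lceil C_K\log^2T\rceil$ and $\Lambda=C_K\sqrt{\log(T/\delta)}$, with $C_K$ large enough.

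For each $X\in\mathcal X$, compute at most $(k+1)^d$ points $x_j\in X$ and functions $f_{X,j}:\Gamma\to[-2,2]$, vanishing off $X$, such that
$$P=\sum_jP(x_j)f_{X,j}\quad\text{on }X,\text{ for every polynomial }P\text{ of degree at most }k.\tag{3}$$
This is possible by a theorem of Awerbuch and Kleinberg (2008): from any finite set of vectors one can select, in polynomial time, a basis of their span in which each of them has coefficients in $[-2,2]$. Apply it to the vectors of monomials evaluated at the points of $X$.

> **Algorithm 2: Robustification in polynomial time**
>
> Let $q_s=\mathcal M_0(\boldsymbol\theta^{s-1})$, let $\hat z_s$ be $z(q_s)$ rounded down to $\Gamma$, and let $\xi_{s,i}=\mathbb I[\theta_s=i]-q_s(i)$. Predict $q_t$ until an alarm sounds. An alarm sounds after round $t$ if
> 1. $\big|\sum_{s\le t}f_{X,j}(\hat z_s)\xi_{s,i}\big|>\Lambda\sqrt{\#\{s\le t:\hat z_s\in X\}}$ for some $X,j,i$; or
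> 2. $\sum_{s\le t}h_{U_0,a}(q_s,\theta_s)>\sqrt{8T\log(2|A_0|/\delta)}$ for some $a\in A_0$.
>
> From then on, predict each token with probability proportional to one plus its count since the alarm.

**Theorem 5.1.** *For $\delta\in(0,1/2]$, Algorithm 2 uses $\operatorname{poly}(T,|A_0|)$ real operations and calls to $\mathcal M_0$. It defines a model $\mathcal M$ with the following properties.*

- *$d_{\rm TV}(D,D_0)\le\delta$.*
- *$\operatorname{Reg}(\mathcal M,U_0)=O_K\big((\log(|A_0|T)+\sqrt{\log(1/\delta)})/\sqrt T\big)$.*
- *For every $U$, $\operatorname{Reg}(\mathcal M,U)=O_K\big(\log|A|/\sqrt T+T^{(K-6)/8}(\log T)^{O_K(1)}\sqrt{\log(1/\delta)}\big)$.*

The degree of the polynomial depends on $K$, and we make no claim of practicality.

## A Omitted Proofs

### A.1 Proof of Lemma 2.2

Run Algorithm 1 with the given test. We show by induction that $\omega>0$ and $\omega+\delta S(\sigma)\le1$. This holds at the start.

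For $p\in\Delta(\Theta)$, let $Z(p)=\omega+\delta\sum_\theta p(\theta)S(\sigma,p,\theta)$. Then $\omega\le Z(p)\le1$. The map
$$p\mapsto\Big(\big[\omega q(\theta)+\delta p(\theta)S(\sigma,p,\theta)\big]/Z(p)\Big)_{\theta\in\Theta}$$
is a continuous self-map of the simplex, so it has a fixed point $p$ by Brouwer's theorem. This $p$ has full support because $q$ does. Dividing the fixed-point equation by $p(\theta)$ gives, for every $\theta$,
$$\omega q(\theta)/p(\theta)+\delta S(\sigma,p,\theta)=Z(p)\le1.$$
This completes the induction. After $t$ rounds, $\omega=(1-\delta)D_0(\boldsymbol\theta^t)/D(\boldsymbol\theta^t)$, and both claims follow. ∎

### A.2 Proof of Lemma 2.3

For $j\ge0$ let $\mathcal N_j$ be a smallest $2^{-j}$-net, and let $\mathcal N_{-1}=\{0\}$. Put $b_j=4\cdot2^{-j}$. Let $\mathcal L_j$ consist of the differences $h-h'$ of norm at most $b_j$, with $h\in\mathcal N_j$ and $h'\in\mathcal N_{j-1}$. Then $\log|\mathcal L_j|\le2H(2^{-j})$.

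Set $m_j=\log(2^{j+1}|\mathcal L_j|/\gamma)$ and $\lambda_j=\sqrt{2m_j/T}/b_j$. On transcripts of length $t$, define
$$S=\sum_{j\ge0}\frac{2^{-j-1}}{|\mathcal L_j|}\sum_{\ell\in\mathcal L_j}\exp\Big(\lambda_j\sum_{s\le t}\ell(p_s,\theta_s)-\frac{t\lambda_j^2b_j^2}2\Big).$$
Every exponent is at most $t/2$, so the series converges uniformly and $S\le e^{T/2}$. By Hoeffding's lemma, $S$ is a test.

If $S\le1/\gamma$ at time $T$, each exponent at level $j$ is at most $m_j$. Hence $\sum_t\ell(p_t,\theta_t)\le b_j\sqrt{2Tm_j}$ for all $\ell\in\mathcal L_j$. Telescoping along nearest net points writes every $h\in\mathcal H$ as $\sum_j\ell_j$ with $\ell_j\in\mathcal L_j$. Summing over $j$ proves the lemma. ∎

### A.3 Proof of Theorem 3.1

The proof of Lemma 2.2 gives the first property. It also shows that each component test is at most its own threshold $1/\gamma$. By (1) and Lemma 2.3, it remains to bound the entropy sum $\Sigma=\sum_j2^{-j}\sqrt{H(2^{-j})}$ of each class.

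*The designated problem.* This class has at most $|A_0|$ elements, so $\Sigma\le2\sqrt{\log|A_0|}$.

*Problems with $n$ actions.* If $\|U-U'\|_\infty\le\zeta$, differentiating the softmax gives $\|\pi_U(p)-\pi_{U'}(p)\|_1\le2\zeta/\eta$. Hence $\|h_{U,a}-h_{U',a}\|_\infty\le8\zeta/\eta$. Discretizing the entries of $U$ gives
$$H(\varepsilon)\le\log n+Kn\log\big(17/(\eta\varepsilon)\big),\qquad\Sigma\le C\sqrt{Kn\log(2/\eta)}.$$
The weight $2^{-n-1}$ adds only $O(n)$ to $\log(1/\gamma)$.

*All problems.* By (2), changing $u_a$ and $\nabla\psi$ by at most $\varepsilon$ in each coordinate changes $h_{U,a}$ by at most $8\varepsilon$. Apply Theorem 3.2 to each coordinate with $R=2/\eta$, and discretize $u_a$. This gives $H(\varepsilon)\le C_K\rho_K\varepsilon^{-1}\log^K(2/\varepsilon)$. Therefore
$$\Sigma\le\sqrt{C_K\rho_K}\sum_{j\ge0}2^{-j/2}(j+1)^{K/2}=O_K(\sqrt{\rho_K}).\qquad∎$$

### A.4 Proof of Theorem 4.1

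Write $p_t$ and $q_t$ for the predictions of $\mathcal M$ and $\mathcal M_0$, and let $V=\sum_t\|p_t-q_t\|_1^2$.

**Lemma A.1.** *$D_0(V\ge96)\le\frac32\,d_{\rm TV}(D,D_0)$.*

*Proof.* Let $\nu=d_{\rm TV}(D,D_0)$ and $L_t=D(\boldsymbol\theta^t)/D_0(\boldsymbol\theta^t)$. Expectations are under $D_0$. Let $\mathcal B$ be the event that some $L_t<1/4$. Splitting according to the first such $t$ gives $D(\mathcal B)\le D_0(\mathcal B)/4$. Hence $D_0(\mathcal B)\le4\nu/3$.

By Cauchy–Schwarz, $1-\sum_\theta\sqrt{p(\theta)q(\theta)}\ge\|p-q\|_1^2/8$. Telescoping $\mathbb E\sqrt{L_t}$ therefore gives
$$\nu=1-\mathbb E\min\{1,L_T\}\ge1-\mathbb E\sqrt{L_T}\ge\frac18\,\mathbb E\sum_t\sqrt{L_{t-1}}\,\|p_t-q_t\|_1^2\ge\frac1{16}\,\mathbb E\big[V\,\mathbb I[\mathcal B^c]\big].$$
So $D_0(V\ge96,\ \mathcal B^c)\le\nu/6$. Adding the two bounds proves the lemma. ∎

**Part 1.** Let $g=\min\{1,\eta\log N\}$. Give one action constant utility $1$ and the others constant utility $1-g$. The inferior actions have total relative weight $(N-1)e^{-g/\eta}\ge1/2$. So they are played with probability at least $1/3$ in every round. In particular, two actions suffice to force regret $\eta/5$.

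**Part 2.** Let $\gamma=\min\{1/2,\sqrt{\log(1/\delta)/(7T)}\}$. If $\gamma^2T<192$, then $\gamma<14\eta$ and Part 1 suffices. So assume $\gamma^2T\ge192$.

There is a safe action with utility $0$, and a bet that pays $1$ on token $0$ and $-1$ otherwise. Let $D_0$ and $Q$ be i.i.d. laws that give token $0$ probability $(1+\gamma)/2$ and $(1-\gamma)/2$ respectively, and are uniform on the other tokens. Suppose that $\operatorname{Reg}(\mathcal M,U)\le\gamma/8$.

Under $Q$ the bet loses $\gamma$ on average, so its expected number of plays is at most $T/8$. It is played with probability at least $1/2$ whenever its mean under $p_t$ is nonnegative. By Markov's inequality, with $Q$-probability at least $1/2$ this occurs in at most $T/2$ rounds. Every other round has $\|p_t-q_t\|_1\ge\gamma$. Hence $Q(V\ge96)\ge1/2$.

The data processing inequality now gives
$$3\gamma^2T\ge T\gamma\log\frac{1+\gamma}{1-\gamma}=\mathrm{KL}(Q\|D_0)\ge\frac12\log\frac1{D_0(V\ge96)}-\log2.$$
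With Lemma A.1, this yields $\log(1/\delta)\le6\gamma^2T+\log6<7\gamma^2T$. That contradicts the choice of $\gamma$.

**Part 3.** Let $m=K-2$, $c_1=1/(120K^3)$ and $\beta=(c_1/16)^2$. Choose $H$, depending only on $K$, such that
$$384/H^2\le\beta,\qquad e^{-H/2}+\sum_{g\in\mathbb Z^m\setminus\{0\}}e^{-2H|g|^2}\le\beta,$$
where $|\cdot|$ is the Euclidean norm. Put $h=H\eta$. Let $r$ be the supremum of $\operatorname{Reg}(\mathcal M,U)$ over problems with at most $N$ actions. Part 1 gives $r\ge\eta/5$, so we may assume $h\le1/(4K)$.

Choose a subset $Y$ of $2\sqrt h\,\mathbb Z^m\cap[0,1/(4K^2)]^m$ whose size $n$ is as large as possible subject to $n\le\min\{N-1,T\}$. Then $n=\Omega_K(\min\{N,T,\eta^{-m/2}\})$. Since $r\ge1/(5\sqrt T)$, we may also assume $n\ge10/c_1^2$.

*The model.* For $y\in Y$ define a distribution $q^y$ by
$$q^y(j)=\frac1K+y_j\quad(1\le j\le m),\qquad q^y(d)=\frac1K-|y|^2,$$
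with the remaining mass on token $0$. Every token has mass at least $1/(2K)$. Split the rounds into blocks indexed by $Y$, each of length at least $T/(2n)$. In block $y$, the model $\mathcal M_0$ predicts $q^y$ regardless of the past.

*The decision problems.* The safe action $\bot$ has utility $0$. The action $y\in Y$ has the affine utility
$$U(y,p)=p(d)-\frac1K+2\sum_{j=1}^my_j\Big(p(j)-\frac1K\Big)-|y|^2+h.$$
Its absolute value is at most $1-\frac1K+\frac1{2K}+\frac1{16K^3}+\frac1{4K}\le1$. Direct substitution gives
$$U(y,q^{y'})=h-|y-y'|^2.\tag{4}$$
For $B\subseteq Y$, consider the problem with action set $B\cup\{\bot\}$. Let $\pi_t^B$ be its quantal response to $p_t$. For $t$ in block $y$, let $a_t^B=y$ if $y\in B$, and $a_t^B=\bot$ otherwise.

Call round $t$ *good* if $\|p_t-q_t\|_1\le h/2$. In a good round of block $y$, (4) shows that action $y$ has predicted utility at least $h/2$. It also shows that action $y+2\sqrt h\,g$, for $g\ne0$, has predicted utility at most $-2h|g|^2$. By the choice of $H$, we have $\pi_t^B(a_t^B)\ge1-\beta$ in every good round, for every $B$.

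*Three events.* Draw the sequence from $D_0$.

First, Lemma A.1 gives $V<96$ with probability at least $1/4$. In that case at most $384/h^2\le\beta T$ rounds are not good.

Second, let $X_t^B$ be $U(\pi_t^B,\theta_t)-U(a_t^B,\theta_t)$ minus its conditional mean given the past. Before centering, its absolute value is at most $b_t$, where $b_t=2\beta$ in good rounds and $b_t=2$ otherwise. The value $b_t$ is determined by the past. So $\exp(\lambda\sum_tX_t^B-\frac{\lambda^2}2\sum_tb_t^2)$ has expectation at most one. With probability at least $1-2^ne^{-4n}\ge0.96$, it is at most $e^{4n}$ for all $B$. When $V<96$ we also have $\sum_tb_t^2\le8\beta T$. Taking $\lambda=\sqrt{n/(\beta T)}$, on both events
$$\sum_tX_t^B\le8\sqrt{\beta nT}=\frac{c_1}2\sqrt{nT}\qquad\text{for all }B\subseteq Y.$$

Third, let $Z_y=\sum_{t\in\text{block }y}(h-U(y,\theta_t))$. These variables are independent and centered. The payoffs of action $y$ on tokens $d$ and $0$ differ by $1$, so each summand has variance in $[1/(4K^2),1]$. A block of length $\ell$ has $\mathbb EZ_y^4\le7\ell^2$. By Hölder's inequality,
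$$\mathbb EZ_y^+=\tfrac12\mathbb E|Z_y|\ge\tfrac12(\mathbb EZ_y^2)^{3/2}(\mathbb EZ_y^4)^{-1/2}\ge2c_1\sqrt{T/n}.$$
The variance of $\sum_yZ_y^+$ is at most $T$. By Chebyshev's inequality, $\sum_yZ_y^+\ge c_1\sqrt{nT}$ with probability at least $1-1/(c_1^2n)\ge0.9$.

*Conclusion.* Since $1/4>0.04+0.1$, some sequence lies in all three events. For this sequence take $B=\{y:Z_y>0\}$. The total regret against $\bot$ is
$$-\sum_tU(\pi_t^B,\theta_t)=\sum_{y\in B}Z_y-\sum_tX_t^B-\sum_tU(\pi_t^B,q_t)\ge\frac{c_1}2\sqrt{nT}-hT,$$
where the last sum is bounded using (4). Thus $r+H\eta\ge\frac{c_1}2\sqrt{n/T}$. Since $\eta\le5r$, we conclude that $r=\Omega_K(\sqrt{n/T})$. ∎

## B Covering Quantal Best Responses

Implicit constants in this appendix may depend on the dimension. Lipschitz constants refer to the $\ell_1$ norm.

### B.1 Convexity Preliminaries

A *box* in $\mathbb R^m$ is the image of $[-1,1]^m$ under an invertible affine map; for $m=0$ it is a point. We write $\lambda B$ for the dilation of a box $B$ about its center. A function is *$\kappa$-flat* on a set if it is within $\kappa$ of an affine function there.

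We will use the following fact:

**(F)** *If a sum of convex functions is $\kappa$-flat on a box, then each summand is $4\kappa$-flat on it.*

To see this, let $c$ be the center. The second differences $G(c+e)+G(c-e)-2G(c)$ of the sum are at most $4\kappa$ on the box. Those of the summands are nonnegative, so they too are at most $4\kappa$. Each summand is then within $4\kappa$ of a supporting affine function at $c$.

Now let $G:\mathbb R^m\to\mathbb R$ be convex and 1-Lipschitz, with $m\ge1$. Let $R\ge1$ and $0<\tau\le1/R$. Write $z=(x,y)\in\mathbb R\times\mathbb R^{m-1}$, and define
$$F(z)=G(z)+\frac{\tau x^2}2,\qquad g(v,y)=\min_{x'}\,[F(x',y)-vx'],\qquad\phi_z(v)=vx+g(v,y).$$
Each $g(v,\cdot)$ is convex and 1-Lipschitz. The function
$$\phi_z(v)=\min_t\,[F(x+t,y)-vt]$$
is finite and concave in $v$. Its maximum is $F(z)$, attained at any subgradient $s$ of $F(\cdot,y)$ at $x$.

For $z\in[-R,R]^m$, let $I(z)$ be the interval $\{v:\phi_z(v)\ge F(z)-1\}$, and let $W(z)$ be its length. Then
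$$I(z)\subseteq[-4,4],\qquad W(z)\ge2\sqrt{2\tau},\qquad\phi_z(v)\le F(z)-\frac{|v-s|}{W(z)}\ \text{ for }v\notin I(z).\tag{5}$$
The first claim follows by taking $t=\pm1$. The second holds because strong convexity gives $\phi_z(v)\ge F(z)-(v-s)^2/(2\tau)$. The third follows from concavity.

The *type* of $z$ is the pair $(w,v)$ defined as follows. The scale $w$ is the integer power of two with $4w\le W(z)<8w$. The slope $v$ is the least element of $w\mathbb Z$ such that $v-w$ and $v+w$ both lie in $I(z)$. By (5), $\sqrt\tau/4<w\le2$. Moreover, at most $20/\varepsilon$ types have $w\ge\varepsilon$.

### B.2 Covering by Flat Boxes

Set $\kappa_0=10^{-6}$ and $\lambda_0=10^4$.

**Lemma B.1.** *Let $(w,v)$ be a type. Let $E\subset\mathbb R^{m-1}$ be a box such that $g_j=g(v+jw,\cdot)$ is $\kappa_0$-flat on $\lambda_0E$ for all integers $|j|\le32$. Then the points of type $(w,v)$ in $\mathbb R\times E$ are covered by $O(1)$ boxes $B$ such that $G$ is $260$-flat on $2B$.*

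*The same boxes work for every convex 1-Lipschitz $G'$ whose corresponding functions satisfy $|g'_j-g_j|\le\kappa_0$ on $2E$ for $|j|\le32$: each such $G'$ is $260$-flat on $2B$.*

*Proof.* Put $\gamma=10^{-3}$ and
$$\Delta_j(z)=\phi_z(v+jw)-\phi_z(v)=jwx+g_j(y)-g_0(y).$$
At a point $z_0=(x_0,y_0)$ of type $(w,v)$,
$$|\Delta_{\pm1}(z_0)|\le1,\qquad\Delta_{\pm32}(z_0)\le-2.\tag{6}$$
The first bound holds because $v$ and $v\pm w$ lie in $I(z_0)$. The second follows from (5), since $|v\pm32w-s|\ge24w>3W(z_0)$.

The function $b_j=j\Delta_1-\Delta_j$ depends only on $y$. It is nonnegative by concavity of $\phi_z$. On $\lambda_0E$ it is within $\kappa'=66\kappa_0$ of an affine function $\ell$. For $y,y_0\in2E$, the points $y_0\pm\frac{\lambda_0-2}4(y-y_0)$ lie in $\lambda_0E$, where $\ell+\kappa'\ge0$. Hence $\frac{\lambda_0-2}4|\ell(y)-\ell(y_0)|\le b_j(y_0)+2\kappa'$. It follows that
$$|b_j(y)-b_j(y_0)|\le\gamma\,(1+b_j(y_0)).\tag{7}$$

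Let $a$ be an affine function, with coefficient $w$ on $x$, that is within $2\kappa_0$ of $\Delta_1$ on $\mathbb R\times\lambda_0E$. By (6), the boxes
$$\{(x,y):y\in E,\ |a(x,y)-i\gamma|\le\gamma\},\qquad i\in\mathbb Z,\ |i|\le2/\gamma,$$
cover the points in question. Keep only the boxes $B$ that contain such a point $z_0$.

For $z\in2B$ we have $|\Delta_1(z)-\Delta_1(z_0)|\le4\gamma$. Also $b_j(y_0)\le32+|\Delta_j(z_0)|$. Using (7), and writing primes for the quantities of $G'$, we obtain
$$|\Delta'_j(z)-\Delta_j(z_0)|\le2\kappa_0+128\gamma+\gamma\,(33+|\Delta_j(z_0)|)\le\tfrac14\,(1+|\Delta_j(z_0)|).$$
With (6), this gives $\Delta'_{\pm1}(z)\ge-2$ and $\Delta'_{\pm32}(z)\le0$.

By concavity, $\phi'_z(v+tw)-\phi'_z(v)$ is then at most $2|t|$ for all real $t$, and at most $0$ for $|t|\ge32$. Maximizing over $t$ gives $0\le F'(z)-\phi'_z(v)\le64$. The function $\phi'_z(v)=vx+g'_0(y)$ is $2\kappa_0$-flat on $2B$, so $F'$ is $65$-flat there. By (F), $G'$ is $260$-flat on $2B$. ∎

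**Lemma B.2.** *Fix $m\ge0$, $\kappa\in(0,1]$ and $\lambda\ge1$. Let $L,R\ge1$, and let $G:\mathbb R^m\to\mathbb R$ be convex and $L$-Lipschitz. Then $[-R,R]^m$ is covered by $O((LR)^{m/2})$ boxes $E$ such that:*

- *$\lambda E\subseteq[-2R,2R]^m$, and $G$ is $\kappa$-flat on $\lambda E$;*
- *each box meets $O(1)$ others.*

*The constants depend only on $m,\kappa,\lambda$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial. By rescaling, assume $L=1$.

*A rough cover.* Take $\tau=1/R$, so that there are $O(\sqrt R)$ types. For each type, apply the induction hypothesis to the 65-Lipschitz function $\sum_{|j|\le32}g(v+jw,\cdot)$, with parameters $\kappa_0/4$ and $\lambda_0$. By (F), Lemma B.1 applies to each resulting box. So the points of one type are covered by $O(R^{(m-1)/2})$ boxes $B$ with $G$ being 260-flat on $2B$. In total, $O(R^{m/2})$ such *rough* boxes cover the cube.

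*Local neighborhoods.* For $z\in\mathbb R^m$ define the symmetric convex body
$$Q_z=\{e\in[-R,R]^m:\ G(z+e)+G(z-e)-2G(z)\le\kappa\}.$$
On $z+Q_z$, the function $G$ exceeds a supporting affine function at $z$ by at most $\kappa$.

Suppose $z'-z\in\frac12Q_z$. Then the second difference at $z'$ along any $e\in\frac12Q_z$ is at most $2\kappa$. By convexity, the second difference along $e/2$ is at most $\kappa$. Hence $Q_z\subseteq4Q_{z'}$. If $z'-z\in\frac18Q_z$, this gives $z-z'\in\frac12Q_{z'}$, so also $Q_{z'}\subseteq4Q_z$. Passing through a common point, we obtain
$$(z+\tfrac18Q_z)\cap(z'+\tfrac18Q_{z'})\ne\emptyset\ \Longrightarrow\ Q_{z'}\subseteq16Q_z\ \text{ and }\ Q_z\subseteq16Q_{z'}.\tag{8}$$

*A packing.* Let $\sigma=1/(136m\lambda)$. Consider points $z_i\in[-R,R]^m$ such that the sets $z_i+\sigma Q_{z_i}$ are disjoint. For a rough box $B$ with center $c$, put $P=(B-c)\cap[-R,R]^m$. Flatness on $2B$ gives $Q_z\supseteq(\kappa/1040)P$ for every $z\in B$. Any two of the $z_i$ in $B$ differ by an element of $2P$. Comparing volumes shows that $B$ contains $O(1)$ of the $z_i$. So there are $O(R^{m/2})$ points in all. Take a maximal such family. By (8), the sets $z_i+17\sigma Q_{z_i}$ cover the cube.

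*The boxes.* By Auerbach's lemma, there is a centered box $P_i$ with $Q_{z_i}\subseteq P_i\subseteq mQ_{z_i}$. The boxes $E_i=z_i+17\sigma P_i$ cover the cube, and $\lambda E_i\subseteq z_i+\frac18Q_{z_i}$. This proves the first property. For the indices $j$ with $E_j\cap E_i\ne\emptyset$, (8) shows that the sets $z_j+\frac\sigma{16}Q_{z_i}$ are disjoint and lie in $z_i+4Q_{z_i}$. Comparing volumes proves the second property. ∎

### B.3 Proof of Theorem 3.2

We first treat a single flat box.

**Lemma B.3.** *Fix a box $B\subset\mathbb R^d$ and $\varepsilon\in(0,1]$. Consider the functions $z\mapsto\int f\,d\mu_z$ on $B$, where $f$ is measurable with $|f|\le1$, and $\psi$ is $260$-flat on $2B$. This class has $\varepsilon$-entropy $O(\log^{d+1}(2/\varepsilon))$. Each member is within $\varepsilon$ of a polynomial of degree $O(\log^2(2/\varepsilon))$.*

*Proof.* Use affine coordinates $\zeta$ in which $B=[-1,1]^d$. Let $\ell$ be an affine function within $260$ of $\psi$ on $2B$. Write $\langle u,z\rangle-\ell(z)=\alpha(u)+\langle\beta(u),\zeta\rangle$, and define
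$$P_f(\zeta)=\int f(u)\,e^{\alpha(u)+\langle\beta(u),\zeta\rangle}\,d\mu(u).$$
Then $\int f\,d\mu_z=P_f/P_1$, and $P_1=e^{\psi-\ell}\in[e^{-260},e^{260}]$ on $[-2,2]^d$. Summing $P_1$ over the vertices of this cube gives $\int e^{\alpha+2\|\beta\|_1}d\mu\le2^de^{260}$. So the Taylor coefficients $c_\nu$ of $P_f$ satisfy
$$\sum_{\nu\in\mathbb N^d}2^{|\nu|}|c_\nu|\le2^de^{260}.$$

We can therefore truncate $P_f$ and $P_1$ at degree $O(\log(2/\varepsilon))$ while changing their ratio on $B$ by at most $\varepsilon/4$. This leaves $O(\log^d(2/\varepsilon))$ bounded coefficients, and it suffices to record $O(\log(2/\varepsilon))$ bits of each. This proves the entropy bound.

For the last claim, use a truncated geometric series to approximate $1/t$ on $[e^{-260}/2,\,2e^{260}]$ by a polynomial of degree $O(\log(2/\varepsilon))$. Substitute the truncated $P_1$ and multiply by the truncated $P_f$. ∎

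We now prove the theorem. It suffices to construct a $6\varepsilon$-cover when $\varepsilon\le1$ is a power of two. Apply the definitions of Section B.1 with $G=\psi$, $m=d$ and $\tau=1/R$.

*Grouping.* Bronshtein's theorem (1976) states that, for $n\ge1$, the convex 1-Lipschitz functions $[-1,1]^n\to[-1,1]$ have $\zeta$-entropy $O_n(\zeta^{-n/2})$. Since $|\psi(z)|\le\|z\|_1$, each $g(v,\cdot)$ with $|v|\le68$ is bounded by $O(R)$ on $[-2R,2R]^{d-1}$. After rescaling, the theorem shows that these functions have $(\kappa_0/2)$-entropy $O(R^{(d-1)/2})$. For $d=1$ they are numbers, and the entropy is $O(\log R)$.

Apply this to every $v\in\varepsilon\mathbb Z\cap[-68,68]$. We obtain a partition of $\Psi_d$ into $\exp(O(R^{(d-1)/2}/\varepsilon))$ groups, or $\exp(O(\log R/\varepsilon))$ groups when $d=1$. Any two members of a group satisfy
$$|g'(v,y)-g(v,y)|\le\kappa_0\qquad\text{for }v\in\varepsilon\mathbb Z\cap[-68,68],\ y\in[-2R,2R]^{d-1}.\tag{9}$$
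Fix a group and a representative $\psi$, and define $W$ and types using $\psi$. Let $\psi'$ be any member of the group.

*Points with $W(z)<4\varepsilon$.* Let $s=\partial_1F(z)$ and $s'=\partial_1F'(z)$. Both lie in $[-4,4]$, and $s'-s=\partial_1\psi'(z)-\partial_1\psi(z)$. Suppose $s'>s+6\varepsilon$, and take $v\in\varepsilon\mathbb Z\cap[s+4\varepsilon,s+5\varepsilon)$. Since $v+\varepsilon<s'$, we have $\phi'_z(v+\varepsilon)\ge\phi'_z(v)$. But $v\notin I(z)$, so concavity gives
$$\phi_z(v+\varepsilon)-\phi_z(v)\le-\varepsilon/(v-s)\le-1/5.$$
This contradicts (9). The case $s'<s-6\varepsilon$ is symmetric. So at these points $\partial_1\psi$ is within $6\varepsilon$ of $\partial_1\psi'$.

*Points with $W(z)\ge4\varepsilon$.* These points have types with $w\ge\varepsilon$, and there are $O(1/\varepsilon)$ such types. Cover each type as in the rough cover of Lemma B.2. This uses $O(R^{(d-1)/2}/\varepsilon)$ boxes $B$ in all. The slopes $v+jw$ lie in $\varepsilon\mathbb Z\cap[-68,68]$, and the doubled base boxes $2E$ lie in $[-2R,2R]^{d-1}$. So (9) and Lemma B.1 show that every member of the group is 260-flat on every $2B$.

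By Lemma B.3 with $f(u)=u_1$, the restrictions of $\partial_1\psi'$ to one box have $\varepsilon$-entropy $O(\log^{d+1}(2/\varepsilon))$. Adding these entropies over the boxes, and then adding the logarithm of the number of groups, proves the theorem. ∎

## C Analysis of the Polynomial-Time Procedure

Here $R=2\sqrt T$, and implicit constants may depend on $K$.

### C.1 Piecewise Polynomial Approximation

**Lemma C.1.** *Let $\psi\in\Psi_d$, $r\in[-1,1]$ and $\chi(z)=\mu_z(\{u:u_1>r\})$. The cube $[-R,R]^d$ can be partitioned into at most $J=O(T^{(d-1)/4}(\log T)^{O(1)})$ relatively open simplices, on each of which $\chi$ is within $1/T$ of a polynomial of degree $O(\log^2T)$.*

*Proof.* Use Section B.1 with $G=\psi$ and $\tau=R^{-2}$. Call a point $z=(x,y)$ of the cube *transitional* if $1/T\le\chi(z)\le1-1/T$. For such $z$ and every real $t$,
$$\psi(x+t,y)-\psi(z)-rt=\log\int e^{(u_1-r)t}\,d\mu_z\ge-\log T.$$
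Hence $\phi_z(r+\tau x)\ge F(z)-\log T$. By (5), $|r+\tau x-s|\le W(z)\log T$ and $|\tau x|\le W(z)$. So the type $(w,v)$ of $z$ satisfies $|v-r|\le8w(\log T+2)$. There are $O(\log T)$ possible scales $w$, and therefore transitional points have $O(\log^2T)$ types.

Sum the functions $g(v+jw,\cdot)$ over these types and over $|j|\le32$. Apply Lemma B.2 to the sum, with parameters $\kappa_0/4$ and $\lambda_0$. This gives $O((R\log^2T)^{(d-1)/2})$ boxes $E_i$. By (F) and Lemma B.1, the transitional points in $\mathbb R\times E_i$ are covered by $O(\log^2T)$ boxes $B$ to which Lemma B.3 applies.

Partition the cube into its intersections with the sets $\mathbb R\times(E_i\setminus\bigcup_{j<i}E_j)$. For piece $i$, take the hyperplanes that bound the cube, the boxes $B$ just found, and the prisms $\mathbb R\times E_j$ with $E_j\cap E_i\ne\emptyset$. There are $O(\log^2T)$ of them, and the piece is a union of bounded, relatively open faces of their arrangement. Triangulate each face using its own vertices. The arrangement has $O(\log^{2d}T)$ vertices, so this produces polylogarithmically many relatively open simplices.

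A simplex that meets one of the boxes $B$ lies inside it, and Lemma B.3 supplies the polynomial. Any other simplex is connected and has no transitional point. By continuity, $\chi$ is within $1/T$ of the constant $0$ or of the constant $1$ on it. ∎

### C.2 Proof of Theorem 5.1

The running time follows from the size of $\mathcal X$ and the discussion before Algorithm 2.

**TV distance.** The two models agree until the alarm, so it suffices to bound the probability of an alarm under $D_0$. Fix $X,j,i$ and $n\le T$. The terms $f_{X,j}(\hat z_s)\xi_{s,i}$ at the first $n$ visits to $X$, padded with zeros if necessary, are martingale differences in $[-2,2]$. By Azuma's inequality, their sum exceeds $\Lambda\sqrt n$ in absolute value with probability at most $2e^{-\Lambda^2/8}$. A union bound over polynomially many choices shows that the first alarm has probability at most $\delta/2$.

The values of $h_{U_0,a}(q,\cdot)$ lie in an interval of length $4$. The maximal Azuma–Hoeffding inequality and a union bound over $a$ show that the second alarm also has probability at most $\delta/2$.

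**Before the alarm.** Suppose no alarm has sounded after round $t$. Let $\chi$ be as in Lemma C.1, for any coordinate of $u$. Its partial derivatives are covariances bounded by $1$. So replacing $z(q_s)$ by $\hat z_s$, and $\chi$ by its polynomial approximations, changes $\sum_{s\le t}\chi(z(q_s))\xi_{s,i}$ by at most $d+1$.

Each simplex meets $\Gamma$ in a member of $\mathcal X$ or in the empty set, and its polynomial is bounded by $2$ there. By (3), the first alarm condition and Cauchy–Schwarz,
$$\Big|\sum_{s\le t}\chi(z(q_s))\,\xi_{s,i}\Big|\le d+1+2(k+1)^d\Lambda\sqrt{JT}.$$
The constant function $1$ obeys the same bound, by taking $X=\Gamma$. Since
$$\partial_i\psi(z)=-1+\int_{-1}^1\mu_z(\{u:u_i>r\})\,dr,$$
identity (2) gives, for all $U$ and $a$,
$$\sum_{s\le t}h_{U,a}(q_s,\theta_s)=O\big((k+1)^d\Lambda\sqrt{JT}\big).$$
For $U_0$, the second alarm condition bounds this sum directly. By (1), the total regret in these rounds exceeds the sum by at most $\sqrt T\log|A|$. The round that triggers the alarm adds at most $2$.

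**After the alarm.** We need the Polya urn bound of Mohri et al. (their Lemma 2.3) for $m\le T$ rounds, and we include a proof. Number the remaining rounds $1,\dots,m$, and write $\pi_t=\pi_U(p_t)$. Let
$$\Phi(p)=\eta\log\sum_ae^{U(a,p)/\eta},$$
so that $\max_aU(a,p)\le\Phi(p)\le U(\pi_U(p),p)+\eta\log|A|$. The urn updates by $p_{t+1}=p_t+(e_{\theta_t}-p_t)/(K+t)$, where $e_\theta$ is the point mass at $\theta$. Hoeffding's lemma gives
$$\Phi(p_{t+1})\le\Phi(p_t)+\frac{U(\pi_t,\theta_t)-U(\pi_t,p_t)}{K+t}+\frac2{\eta(K+t)^2}.$$
Consequently,
$$(K+t)\Phi(p_{t+1})-(K+t-1)\Phi(p_t)\le U(\pi_t,\theta_t)+\eta\log|A|+\frac2{\eta(K+t)}.$$
Sum over $t$, and use $(K+m)\Phi(p_{m+1})\ge\sum_tU(a,\theta_t)-K$ together with $\Phi(p_1)\le1+\eta\log|A|$. The total regret in these rounds against any action $a$ is at most
$$2K+(T+K)\eta\log|A|+\frac2\eta\log(T+1)=O\big(\sqrt T\log(|A|T)\big).$$

Adding the two phases and dividing by $T$ proves both regret bounds, since $\sqrt{J/T}=O(T^{(K-6)/8}(\log T)^{O(1)})$. ∎
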